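\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\e}{{\rm e}}
\newcommand{\av}{{\rm av}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}

\title{Limits of the high gain approximation in networks of\\ Wilson-Cowan oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchrony in a ring of Wilson-Cowan oscillators with a steep firing rate has been assessed in two ways. For a ramp of width $\epsilon$ one computes Floquet multipliers. For a Heaviside step, whose propagator depends on the order in which nodes cross threshold, one samples eigenvalues over random perturbations. Coombes, Lai, \c{S}ayli and Thul found numerically that the two spectra cluster together. We prove that they do so, except with probability exponentially small in the number of nodes $N$, when the ring is densely coupled, the nodes are perturbed independently with a common bounded density of bounded support, and the node has a stable cycle that crosses its thresholds transversally. We then show, using explicit nodes with equal excitatory and inhibitory time-scales, that both tests can be wrong together, by any factor and in either direction. On exponential rings with range proportional to $N$, a multiplier can be arbitrarily large although the Heaviside network is strongly stable and nearby trajectories of the ramp network settle within $O(\epsilon)$ of synchrony, uniformly in $N$. On certain large dense rings both tests report strong stability although the Heaviside network is unstable. Moreover, on short-range exponential rings where inhibition reaches further than excitation, synchrony can be linearly stable for each $N$ and all small $\epsilon$ while only a fraction $\epsilon^{\Theta(N)}$ of a fixed neighbourhood stays near it. Floquet theory governs perturbations up to a small multiple of $\epsilon$, and this order cannot be improved.
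\end{abstract}

\section{Introduction}

The Wilson-Cowan model \cite{WC} describes an excitatory and an inhibitory population that interact through a sigmoidal firing rate. Networks of such nodes are a standard setting for the study of brain rhythms. They become far more tractable when the sigmoid is replaced by a piecewise linear (PWL) ramp or by a Heaviside step, since trajectories can then be assembled from matrix exponentials. The Heaviside node is analysed in \cite{HE}, and PWL oscillator networks are reviewed in \cite{Review}.

Coombes, Lai, \c{S}ayli and Thul \cite{CLST} studied synchrony on a ring for both choices. For a ramp of width $\epsilon$ they used the master stability approach \cite{PC} to reduce linear stability to $N$ explicit $2\times2$ matrices. For the step they obtained a propagator that depends on the order in which the nodes cross threshold, and sampled its eigenvalues over random perturbations. They cautioned that the limit $\epsilon\to0$ need not describe the step. Nevertheless their sampled eigenvalues gathered around the PWL multipliers and appeared to reflect the stability of the PWL network. If this could be turned into a stability criterion, then their low-dimensional calculation would cover the step as well.

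Existing theory does not decide the matter. Order-dependent propagators are familiar from pulse-coupled networks \cite{TW,LTC}, and Timme and Wolf \cite{TW} stress that their eigenvalues alone do not establish stability. Burden \textit{et al}. \cite{BSKR} showed that simultaneous transversal crossings give a piecewise differentiable flow, and obtained a sufficient condition for the stability of a periodic orbit. For a single hyperplane of discontinuity, Dieci, Elia and Pi \cite{DEP} proved that a stable periodic orbit persists and remains stable under regularisation, and related persistence results for gene networks appear in \cite{EI}. A synchronous orbit, however, crosses $N$ hyperplanes at once. Here we show that the clustering is a law of large numbers on dense rings, and that it cannot be turned into a stability criterion. We know of no earlier proof of the clustering, or of the quantitative separations below.

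In \S\ref{sec:model} we introduce the ring, assume that the node has a stable transversally crossing cycle, and derive the two linearisations with error bounds. In \S\ref{sec:cluster} we prove clustering for dense rings and independent random perturbations (Theorem~\ref{thm:cluster}). In \S\ref{sec:examples} we give three examples with equal time-scales. The first keeps the synaptic weights of \cite{CLST} and a single spatial scale, proportional to $N$. Both tests report a violent instability, yet the Heaviside network is stable and the PWL instability never exceeds size $O(\epsilon)$ (Theorem~\ref{thm:alarm}). The second has two fixed spatial scales. It is linearly stable at high gain, but its local basin has relative volume $\epsilon^{\Theta(N)}$ (Theorem~\ref{thm:basin}). The third is a dense, non-exponential ring of even size whose instability is missed by the Floquet multipliers and by exponentially many random samples (Theorem~\ref{thm:miss}). We close in \S\ref{sec:conclusion} with what remains open. Each formal statement records the derivation that precedes it.

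\section{A Wilson-Cowan ring and its two linearisations}\label{sec:model}

We use the network of \cite{CLST}, with the spatial profile of each connection set by the population that sends it:
\begin{equation}
\dot u_i=-u_i+F_\epsilon(U_i),\qquad \tau\dot v_i=-v_i+F_\epsilon(V_i),\qquad i=1,\dots,N,
\end{equation}
where
\[
Y_i=\begin{bmatrix}U_i\\V_i\end{bmatrix}=\iota+W\begin{bmatrix}(P^uu)_i\\(P^vv)_i\end{bmatrix},\qquad
\iota=\begin{bmatrix}I_u\\I_v\end{bmatrix},\qquad
W=\begin{bmatrix}w^{uu}&-w^{vu}\\w^{uv}&-w^{vv}\end{bmatrix}.
\]
Here $F_\epsilon(x)=\min(1,\max(0,x/\epsilon))$, and $F_0$ is the Heaviside function. The four weights are positive and $W$ is invertible. The matrices $P^u,P^v$ are invertible, symmetric, circulant and non-negative, with unit row sums. They have eigenvectors $\phi^p_j=\e^{2\pi{\rm i}pj/N}$ and real eigenvalues $\nu^u_p,\nu^v_p$, for $p=0,\dots,N-1$. We call the ring \textit{$\beta$-dense} if no entry of $P^u$ or $P^v$ exceeds $\beta/N$.

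In an \textit{exponential ring} the entries are proportional to $\e^{-\operatorname{dist}(i,j)/\sigma_u}$ and $\e^{-\operatorname{dist}(i,j)/\sigma_v}$, with distance measured around the ring. Its eigenvalues satisfy $0<\nu_p<1$ for $p\ne0$. To see the positivity, put $s=\sigma/N$. The Fourier coefficients of $\e^{-|x|/s}$ on $[-1/2,1/2]$ are
\begin{equation}\label{fourier}
\frac{2s\,(1-(-1)^n\e^{-1/(2s)})}{1+4\pi^2n^2s^2}>0,
\end{equation}
and $\nu_p$ is a positive multiple of their sum over $n\equiv p$ modulo $N$.

Let $J=\operatorname{diag}(1,1/\tau)$ and $A=-WJW^{-1}$, and let $b_u,b_v$ be the columns of $WJ$. Then
\begin{equation}\label{network}
\dot Y_i=A(Y_i-\iota)+b_u\sum_jP^u_{ij}F_\epsilon(U_j)+b_v\sum_jP^v_{ij}F_\epsilon(V_j).
\end{equation}
We suppose that the Heaviside node has an orbit $\overline Y$ of period $\Delta$, starting in $U,V<0$, that meets the axes only at times $0<t_1<\dots<t_4<\Delta$ and avoids the origin. At these times, in turn, $U$ rises, $V$ rises, $U$ falls and $V$ falls through zero. The crossing directions and the jumps in velocity are
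\[
e_1=-e_3=(1,0)^{\mathsf T},\quad e_2=-e_4=(0,1)^{\mathsf T},\qquad b_1=-b_3=b_u,\quad b_2=-b_4=b_v .
\]
We put
\[
a_k=e_k\cdot\dot{\overline Y}(t_k^-),\qquad w_k=e_k\cdot b_k,\qquad \alpha_k=1+w_k/a_k,\qquad \Pi_k=b_ke_k^{\mathsf T}/w_k,
\]
so that $\Pi_k$ is a projection of rank one. Throughout the paper $\overline Y$ is a \textit{stable crossing cycle}. By this we mean that the speeds $a_k$ and $a_k+w_k$ before and after each switch are positive, and that the non-trivial multiplier $\mu=\e^{-(1+1/\tau)\Delta}\prod_k\alpha_k$ is less than one.

When discussing one switch we drop the index $k$, and write $P,\nu$ for $P^u,\nu^u$ if $k$ is odd and for $P^v,\nu^v$ if $k$ is even. The maximum norm is $|\cdot|$, the mean over nodes is $y_\av$, and $[y]=\max_{i,j}|y_i-y_j|$ is the \textit{spread}. Given four maps $S_k$ we abbreviate
\[
\langle S_k\rangle=\e^{A(\Delta-t_4)}S_4\,\e^{A(t_4-t_3)}S_3\,\e^{A(t_3-t_2)}S_2\,\e^{A(t_2-t_1)}S_1\,\e^{At_1},
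\]
where the exponentials act on each node separately.

\subsection{The Heaviside propagator}

Let a perturbation $y\in(\R^2)^N$ arrive at a switch, and put $\xi_i=e\cdot y_i$. To first order, as justified in \S\ref{sec:return}, node $i$ crosses with a delay $x_i$ that is the zero of $t\mapsto\xi_i+at+w\sum_jP_{ij}(t-x_j)_+$. Thus
\begin{equation}\label{T}
T(x)=-\xi,\qquad T(x)_i=ax_i+w\sum_jP_{ij}(x_i-x_j)_+ .
\end{equation}
Each of these functions of $t$ has slope at least $a_*=\min(a,a+w)$, and involves only crossings earlier than $t$. The crossings can therefore be found one after another in exactly one way, and $T$ is a bijection.

Fix an order $\omega$ of the nodes, $j_1\prec\dots\prec j_N$. On the cone $x_{j_1}\le\dots\le x_{j_N}$ the map $T$ is a triangular matrix $T_\omega$. Its entries are $-wP_{ij}$ for $j\prec i$, and its diagonal entries are
\[
c_i=a+w\sum_{j\prec i}P_{ij}\ge a_* .
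\]
Hence $T^{-1}$ is Lipschitz. We let $\ell$ be a bound for $|T_\omega^{-1}|$ over all orders and all four switches. On a $\beta$-dense ring, successive substitution bounds the absolute row and column sums of $T_\omega^{-1}$ by $a_*^{-1}\exp(|w|\beta/a_*)$, so $\ell$ can be taken independent of $N$.

The saltation map and the propagator are
\begin{equation}\label{Psi}
S(y)_i=y_i-b\,(Px)_i,\qquad \Psi=\langle S_k\rangle .
\end{equation}
For a fixed order, $S$ is the matrix $I+(M_\omega-I)\otimes\Pi$, where $M_\omega=I+wPT_\omega^{-1}$. Put $z^m_i=\xi_i-w\sum_{l\le m}P_{ij_l}x_{j_l}$. Then \eqref{T} reads $c_{j_m}x_{j_m}=-z^{m-1}_{j_m}$, so that
\begin{equation}\label{rec}
z^0=\xi,\qquad z^m_i=z^{m-1}_i+\frac{w}{c_{j_m}}P_{ij_m}z^{m-1}_{j_m},\qquad z^N=M_\omega\xi .
\end{equation}
Each step is a rank-one update, and so
\begin{equation}\label{det}
\det S=\det M_\omega=\prod_i\frac{c_i+wP_{ii}}{c_i}.
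\end{equation}
Choosing an order at each of the four switches gives a matrix $\Psi_\omega$. We write $\omega(y)$ for the orders produced by $y$, with ties broken arbitrarily. Apart from the treatment of the neutral direction, the $\Psi_{\omega(y)}$ are the matrices sampled in \cite[\S5]{CLST}. Each acts on synchronous perturbations as the monodromy matrix of the node, and so has a \textit{trivial} eigenvalue $1$.

\subsection{Return maps}\label{sec:return}

We measure $y$ from $\overline Y(0)$, and let $R_\epsilon$ be the return map of \eqref{network} on the section $\Sigma=\{y:\dot{\overline Y}(0)\cdot y_\av=0\}$. For $\epsilon=0$ and fixed $N$ the regularity of this map follows from \cite{BSKR}. We also need $\epsilon>0$ and control of the constants, so we argue directly. In this subsection and the next, constants depend only on the node and on $\ell$, unless they carry a subscript $N$.

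Fix a short window $|t-t_k|\le h$. Let $Z$ continue the solution through the window by the linear flow that holds before the switch. Put $y=Z(t_k)-\overline Y(t_k)$, and suppose that $|y|$ and $\epsilon$ are much smaller than $h$. The vector field is bounded, so $Y_i=\overline Y(t_k)+O(h)$ in the window. Only the coordinates $e\cdot Y_i$ can therefore switch, and
\[
e\cdot\dot Y_i=a+w\sum_jP_{ij}f_j+O(h)\ge a_*/2,
\]
where $f_j\in[0,1]$ is the fraction of its switch that node $j$ has completed. For $\epsilon=0$ this monotonicity gives a unique solution, event by event, in both directions of time.

The first node reaches its ramp at time $t_k+O(|y|+\epsilon)$, when every $e\cdot Y_i$ is $O(|y|+\epsilon)$. Hence each $e\cdot Y_i$ vanishes exactly once, at a time $t_k+x_i$ with $|x|=O(|y|+\epsilon)$, and each node spends a time $O(\epsilon)$ on the ramp. With $G(s)=\int_0^s\e^{At}b\,{\rm d}t$, variation of constants gives
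\begin{equation}\label{voc}
Y_i(t_k+s)=Z_i(t_k+s)+\sum_jP_{ij}\,G\big((s-x_j)_+\big)+O(\epsilon).
\end{equation}
Setting $s=x_i$ and taking the component along $e$, we obtain
\[
T(x)+\xi+r(x,y)=O(\epsilon).
\]
The remainder $r$ is independent of $\epsilon$ and continuously differentiable, with $r(0,0)=0$ and $|Dr|=O(|x|+|y|)$. Since $T^{-1}$ is $\ell$-Lipschitz, the remainder can be absorbed for small data. Two solutions thus satisfy $|x-x'|\le C(|y-y'|+\epsilon+\epsilon')$, and for $\epsilon=0$ we have $x=T^{-1}(-\xi)+O(|y|^2)$.

At $s=h$, equation \eqref{voc} expresses the displacement from $\overline Y$, up to $O(\epsilon)$, as a smooth function of $(x,y)$ with linear part $\e^{Ah}(y_i-b(Px)_i)$. We now compose the four windows. The last adjustment, back to $\Sigma$, follows the uncoupled linear flow for a time that is a smooth function of the mean. For $\epsilon=0$ it multiplies the differences between nodes by $I+O(|y|)$. We have proved the following.

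\begin{lemma}\label{lem:return}
There are $\rho_0,\epsilon_0,C>0$ and $L\ge2$, depending only on the node and $\ell$, such that on $\{y\in\Sigma:|y|\le\rho_0\}$ the map $R_0$ is injective and $L$-Lipschitz, and
\[
[R_0y]\le[\Psi y]+C|y|^2,\qquad |R_\epsilon y-R_0y|\le C\epsilon\quad(0\le\epsilon\le\epsilon_0).
\]
\end{lemma}

\subsection{The high gain limit}

Since $\mu<1$, Lemma~\ref{lem:return} shows that for small $\epsilon$ the scalar return map of the PWL node sends a small interval into itself, and that each fixed point $y_\epsilon$ there is $O(\epsilon)$. The corresponding orbit crosses the $k$th ramp in a time
\[
\int_0^1\frac{\epsilon\,{\rm d}f}{a+wf+O(\epsilon)}=\frac{\epsilon\log\alpha}{w}+O(\epsilon^2).
\]
During this time the variational equation of a Fourier mode has the constant matrix $A+\epsilon^{-1}\nu w\Pi$. The ramp therefore contributes the factor $\exp(\nu\log\alpha\;\Pi)+O(\epsilon)$, and the product formula of \cite[\S3]{CLST} tends to
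\begin{equation}\label{Gamma}
\Gamma(\nu^u,\nu^v)=\big\langle I+(\alpha_k^{\nu}-1)\Pi_k\big\rangle,\qquad \Gamma_p=\Gamma(\nu_p^u,\nu_p^v).
\end{equation}
In particular every such fixed point has multiplier $\mu+O(\epsilon)<1$, so there is only one.

Now start the network at $y$, where $|y-y_\epsilon|\le\delta\epsilon$ and $\delta$ is small. Its difference from the periodic orbit solves the variational equation with $F_\epsilon'$ replaced by difference quotients in $[0,1/\epsilon]$. While the difference is below $\epsilon$, these quotients vanish outside a set of times of length $O(\epsilon)$. Gronwall's inequality then bounds the difference by $C\delta\epsilon$ over a period. The quotients thus differ from $F_\epsilon'$ only for a time $O(\delta\epsilon)$, and the two coefficient matrices differ by $O(\delta)$ in $L^1$. This gives \eqref{valid} below. If the limit of $DR_\epsilon(y_\epsilon)$ has spectral radius less than one, then \eqref{valid} gives contraction towards $y_\epsilon$ in a norm adapted to that limit.

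\begin{lemma}\label{lem:gain}
For small $\epsilon>0$ the Floquet multipliers of synchrony are the eigenvalues of real matrices $\Gamma_p+O(\epsilon)$, $p=0,\dots,N-1$. For small $\delta$,
\begin{equation}\label{valid}
R_\epsilon y-y_\epsilon=\big(DR_\epsilon(y_\epsilon)+O(\delta)\big)(y-y_\epsilon)\qquad\text{if }|y-y_\epsilon|\le\delta\epsilon .
\end{equation}
If all non-trivial eigenvalues of the $\Gamma_p$ of a given ring lie in the open unit disc, then a ball of radius $c_N\epsilon$ about $y_\epsilon$ is attracted to $y_\epsilon$ and stays within $C_N\epsilon$ of it.
\end{lemma}

\section{Clustering of eigenvalues}\label{sec:cluster}

A population of step units with scattered thresholds behaves like a sigmoid, an idea that goes back to Wilson and Cowan \cite{WC}. A random perturbation supplies such a scatter, and we now show that it turns the product \eqref{rec} into the power $\alpha^\nu$ of \eqref{Gamma}. The difficulty is that each switch influences the order at the next.

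Let the ring be $\beta$-dense. Let $y_1,\dots,y_N$ be independent, with a common law on $\R^2$ that has bounded density and bounded support. We call such a $y$ a \textit{random perturbation}. Constants may now depend on the node, on $\beta$ and on this law. Take $1/N\le\delta\le1$. We call an order \textit{$\delta$-uniform} if each of its initial segments $\mathcal S$ satisfies
\begin{equation}\label{unif}
\Big|\sum_{j\in\mathcal S}P_{ij}\phi^p_j-\frac{|\mathcal S|}{N}\nu_p\phi^p_i\Big|\le\delta
\end{equation}
for all $i$, all $p$ and both matrices $P$.

\subsection{The crossing orders are uniform}

For each $k$ the numbers $\zeta_j=e_k\cdot\e^{At_k}y_j$ are independent and bounded, with a common bounded density. Their decreasing order is therefore a uniformly random permutation. We use Hoeffding's inequality \cite{Hoeffding}: a sum of $m$ terms from an interval of length $d$, drawn independently or without replacement, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(md^2))$. We apply this to the real and imaginary parts of \eqref{unif}, and to the number of $\zeta_j$ in each cell of a grid of mesh $\delta$. Outside an event of probability
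\begin{equation}\label{prob}
CN^3\e^{-c\delta^2N},
\end{equation}
the following then holds for each $k$. The order of the $\zeta_j$ is $\delta$-uniform, and no interval of length $\delta$ contains more than $C\delta N$ of them. The rest of the argument is deterministic.

We claim that the perturbation arriving at switch $k$ is $\e^{At_k}y_j+d_k+O(\delta)$, where $d_k$ is independent of $j$. This is true for $k=1$. Assume it for $k$, and let $x^*$ solve \eqref{T} with all $P_{ij}$ replaced by $1/N$ and with $\xi_j=\zeta_j+e\cdot d_k$. Then
\[
-\zeta_i-e\cdot d_k=\psi(x_i^*),\qquad \psi(t)=at+\frac wN\sum_j(t-x_j^*)_+ ,
\]
and the slope of $\psi$ lies between $a$ and $a+w$. Hence the increasing order of $x^*$ is $\delta$-uniform, $[x^*]=O(1)$, and an interval of length $\delta$ holds $O(\delta N)$ of the $x_j^*$. We apply \eqref{unif} with $p=0$ to the sets $\{j:x_j^*<s\}$ and integrate over $s<t$. This gives
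\[
\Big|\sum_j\Big(P_{ij}-\frac1N\Big)(t-x_j^*)_+\Big|\le\delta[x^*]\qquad\text{for all }i,t .
\]
The choice $t=x_i^*$ shows that $x^*$ solves the true equation \eqref{T} up to $O(\delta)$, so the true delays are $x=x^*+O(\delta)$. The choice $t=\max_jx_j^*$ shows that $[Px^*]=O(\delta)$. Thus $[Px]=O(\delta)$, and \eqref{Psi} gives the claim for $k+1$.

An initial segment of the true order lies between $\{j:x_j^*<t-C\delta\}$ and $\{j:x_j^*\le t+C\delta\}$ for some $t$. It therefore differs in $O(\delta N)$ elements from a set satisfying \eqref{unif}. As $P_{ij}\le\beta/N$, all four true orders are $O(\delta)$-uniform.

\subsection{From uniform orders to spectra}

Start \eqref{rec} from a Fourier mode $\phi$ with eigenvalue $\nu$. Put
\[
g(s)=(1+ws/a)^\nu,\qquad f(s)=\frac{wg(s)}{a+ws},\qquad z^m=g(m/N)\phi+r^m,
\]
and note that $g'=\nu f$. Uniformity with $p=0$ gives $c_{j_m}=a+wm/N+O(\delta)$. Summing \eqref{rec}, we find
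\[
z_i^m=\phi_i+\sum_{l\le m}f(l/N)P_{ij_l}\phi_{j_l}+O\Big(\delta+\frac1N\sum_{l<m}|r^l|\Big).
\]
By summation by parts and uniformity, the first sum is
\[
\nu\phi_i\int_0^{m/N}f(s)\,{\rm d}s+O(\delta)=(g(m/N)-1)\phi_i+O(\delta).
\]
Hence $|r^m|\le C\delta+(C/N)\sum_{l<m}|r^l|$, and the discrete Gronwall inequality gives $M_\omega\phi=\alpha^\nu\phi+O(\delta)$. Let $\mathcal G$ be the matrix that acts as $\Gamma_p$ on mode $p$. The saltation matrices are bounded, so
\begin{equation}\label{modes}
|(\Psi_\omega-\mathcal G)(\phi^p\otimes z)|\le C\delta|z|\qquad\text{for all $p$ and all }z\in\mathbb C^2 .
\end{equation}

We now pass to the Euclidean operator norm $\|\cdot\|$, in which $T_\omega^{-1}$ is also bounded. Since $S-I=(PT_\omega^{-1})\otimes be^{\mathsf T}$, telescoping the product \eqref{Psi} gives
\[
\Psi_\omega=I\otimes\e^{A\Delta}+(P^u\otimes I)B^u+(P^v\otimes I)B^v,
\]
with $\|B^u\|,\|B^v\|\le C$. Likewise $\Gamma_p=\e^{A\Delta}+O(|\nu^u_p|+|\nu^v_p|)$. Moreover $\sum_p\nu_p^2=\sum_{i,j}P_{ij}^2\le\beta$. For any $h>0$, therefore, at most $2\beta/h^2$ modes have $\max(|\nu_p^u|,|\nu_p^v|)>h$.

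Let $Q$ be the orthogonal projection on these modes, with $h=\sqrt\delta$. Then $\|(I-Q)(\Psi_\omega-\mathcal G)\|\le Ch$, while \eqref{modes} gives $\|(\Psi_\omega-\mathcal G)Q\|\le C\delta/h$. Thus
\[
\Psi_\omega=\mathcal G+\mathcal Z+\mathcal E,\qquad \mathcal Z=Q(\Psi_\omega-\mathcal G)(I-Q),\qquad \|\mathcal Z\|\le C,\quad\|\mathcal E\|\le C\sqrt\delta .
\]
The matrix $\mathcal G+\mathcal Z$ is block triangular and has the same eigenvalues as $\mathcal G$. At a point whose distance from these is $d\le1$, the resolvent $\mathcal R$ of $\mathcal G$ has norm $O(d^{-2})$, because $\mathcal G$ is an orthogonal sum of bounded $2\times2$ blocks. The resolvent of $\mathcal G+\mathcal Z$ is $\mathcal R+\mathcal R\mathcal Z\mathcal R$, which has norm $O(d^{-4})$. If $\sqrt\delta\le cd^4$, then as $s$ runs from $0$ to $1$ each eigenvalue of $\mathcal G+\mathcal Z+s\mathcal E$ stays in one component of the $d$-neighbourhood of the spectrum of $\mathcal G$.

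These components are small. Indeed, take $h=d^{1/3}$ in the count above and recall that $A$ is diagonalisable. The neighbourhood is covered by two discs of radius $O(d^{1/3})$ about the eigenvalues of $\e^{A\Delta}$, together with $O(d^{-2/3})$ discs of radius $d$. Each component thus has diameter $O(d^{1/3})$. Choosing first $d$ and then $\delta$, and using \eqref{prob}, we arrive at our first result.

\begin{theorem}\label{thm:cluster}
Fix a node with a stable crossing cycle, numbers $\beta,\eta>0$, and the law of a random perturbation $y$. There are $c,C>0$ such that on every $\beta$-dense ring, with probability at least $1-C\e^{-cN}$, the $2N$ eigenvalues of $\Psi_{\omega(y)}$ can be paired with those of $\Gamma_0,\dots,\Gamma_{N-1}$ so that paired values differ by at most $\eta$.
\end{theorem}

Thus on a large dense ring, sampling the Heaviside propagator reproduces the high gain Floquet calculation, whether or not the Heaviside network is stable.

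\section{Networks for which the spectra mislead}\label{sec:examples}

When $\tau=1$ we have $A=-I$, and the Heaviside node is a Glass network. Its return map is then fractional linear \cite{GP,Edwards}, which makes the cycle explicit. Given $q_1,\dots,q_4>0$ with $q_2+q_4<1$, we take
\begin{equation}\label{family}
w^{uu}=w^{uv}=1,\quad w^{vu}=1+q_1+q_3,\quad w^{vv}=1-q_2-q_4,\quad I_u=q_1,\quad I_v=-q_4 .
\end{equation}
Before the $k$th switch the node obeys $\dot Y=\Phi_k-Y$, where
\[
\Phi_1=(q_1,-q_4),\quad\Phi_2=(1+q_1,1-q_4),\quad\Phi_3=(-q_3,q_2),\quad\Phi_4=(-1-q_3,q_2-1).
\]
With indices taken modulo $4$, the speeds $a_k=e_k\cdot\Phi_k$ and $a_k+w_k=e_k\cdot\Phi_{k+1}$ are positive, and
\[
\alpha_1=\frac{1+q_1}{q_1},\qquad\alpha_2=\frac{q_2}{1-q_4},\qquad\alpha_3=\frac{1+q_3}{q_3},\qquad\alpha_4=\frac{q_4}{1-q_2}.
\]
A trajectory that makes switch $k$ at distance $r_k$ from the origin makes the next after a time $t$, where
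\[
\e^t=1+\frac{r_k}{a_{k+1}},\qquad r_{k+1}=\e^{-t}\,\frac{a_k+w_k}{a_{k+1}}\,r_k .
\]
One circuit therefore acts on $1/r$ as an affine map with positive intercept and slope $1/\lambda$, where $\lambda=\prod_k\alpha_k$. For $\lambda>1$ we obtain a stable crossing cycle with $\e^\Delta=\lambda$ and $\mu=1/\lambda$. Writing $\chi=w^{vu}/w^{vv}$, equation \eqref{Gamma} becomes
\begin{equation}\label{explicit}
\Gamma=\lambda^{-1}\,\mathsf V(\alpha_4^{\nu^v})\,\mathsf U(\alpha_3^{\nu^u})\,\mathsf V(\alpha_2^{\nu^v})\,\mathsf U(\alpha_1^{\nu^u}),
\end{equation}
where
\[
\mathsf U(x)=\begin{bmatrix}x&0\\x-1&1\end{bmatrix},\qquad
\mathsf V(x)=\begin{bmatrix}1&\chi(x-1)\\0&x\end{bmatrix}.
\]

\subsection{Example: an instability that stays microscopic}

A slow approach to threshold makes $\alpha^\nu$ large. In the Heaviside network, however, the first nodes to cross hurry the others along, and this caps the amplification. To quantify the effect, fix $s>0$ and take the exponential ring with $\sigma_u=\sigma_v=sN$. Any two entries of $P$ have ratio at most $\beta=\e^{1/(2s)}$, so the ring is $\beta$-dense.

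Let $i$ be the last node to cross a switch. Subtracting the equation \eqref{T} of the first node from that of node $i$ gives
\[
[\xi]\ \ge\ a[x]+w\sum_jP_{ij}(x_{\max}-x_j)\ =\ (a+w)[x]-w\sum_jP_{ij}(x_j-x_{\min}).
\]
Put $d=x_{\max}-x$ if $w>0$, and $d=x-x_{\min}$ if $w<0$. In both cases $d\ge0$ and $|w|(Pd)_i\le[\xi]$. Comparing rows of $P$, we get $0\le|w|(Pd)_l\le\beta[\xi]$ for every $l$. Hence $|w|\,[Px]\le\beta[\xi]$, and
\begin{equation}\label{cap}
[S(y)]\le(1+\beta|b|/|w|)\,[y].
\end{equation}
This bound involves neither $N$ nor the crossing speeds.

Given $K\ge2$, fix $\theta$ with $6\theta>K(1+\beta)^2(1+8\beta)^2$, and set
\[
(q_1,q_2,q_3,q_4)=(q,\ \theta q,\ 1-q,\ \tfrac34-\theta q).
\]
Then $w^{vu}=2$, $w^{vv}=1/4$ and $\chi=8$. As $q\to0$ we have $\alpha_1\to\infty$, $\alpha_2\to0$, $\alpha_3\to2$, $\alpha_4\to3/4$ and $\lambda\to6\theta$. The ratio $|b|/|w|$ is $1$ at odd switches and $8$ at even ones. For small $q$, therefore, \eqref{cap} gives
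\begin{equation}\label{contract}
[\Psi y]\le\lambda^{-1}(1+\beta)^2(1+8\beta)^2\,[y]\le[y]/K .
\end{equation}

The Floquet multipliers behave quite differently. The eigenvalue $\nu_1$ lies in $(0,1)$ for each $N\ge2$, and by \eqref{fourier} so does its limit as $N\to\infty$. It therefore stays in a compact subset of $(0,1)$. Uniformly for $\nu$ in this set, \eqref{explicit} gives, as $q\to0$,
\begin{align*}
\lambda\alpha_1^{-\nu}\Tr\Gamma(\nu,\nu)&\to\Tr\left(\mathsf V\big((3/4)^\nu\big)\,\mathsf U(2^\nu)\,\mathsf V(0)\begin{bmatrix}1&0\\1&0\end{bmatrix}\right)\\
&=-7\cdot2^\nu\Big(1-8\big(1-2^{-\nu}\big)\big(1-(3/4)^\nu\big)\Big).
\end{align*}
The last bracket is strictly decreasing in $\nu$ and vanishes at $\nu=1$, so the limit is negative. Thus $\Tr\Gamma_1\to-\infty$ uniformly in $N$, while $\det\Gamma_1=\lambda^{\nu_1-2}\in(0,1)$. We fix $q$ so small that \eqref{contract} holds and $\Gamma_1$ has a real eigenvalue below $-2K$ for every $N$. Lemma~\ref{lem:gain} and Theorem~\ref{thm:cluster} transfer this eigenvalue to both tests.

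It remains to treat the nonlinear dynamics. On synchronous perturbations $R_0$ is the return map of the node. Comparing $y$ with its mean and using Lemma~\ref{lem:return}, we have
\[
|(R_0y)_\av|\le\mu|y_\av|+L[y]+C|y|^2,\qquad [R_0y]\le\tfrac12[y]+C|y|^2 .
\]
The norm $|y|_*=|y_\av|+4L[y]$ is equivalent to $|y|$ uniformly in $N$, and
\begin{equation}\label{lyap}
|R_\epsilon y|_*\le\max(\mu,\tfrac34)\,|y|_*+C|y|_*^2+C\epsilon .
\end{equation}
Iterating this inequality completes the proof of the following.

\begin{theorem}\label{thm:alarm}
Let $s>0$, $K\ge2$, $\tau=1$ and $(w^{uu},w^{vu},w^{uv},w^{vv})=(1,2,1,\frac14)$, and fix the law of a random perturbation. There are inputs $I_u,I_v$ giving a stable crossing cycle, and constants $\rho,\epsilon_0,c,C>0$, such that the following hold for every $N\ge2$ on the exponential ring with $\sigma_u=\sigma_v=sN$.
\begin{enumerate}
\item[(i)] For $0<\epsilon\le\epsilon_0$, synchrony has a real Floquet multiplier below $-K$.
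\item[(ii)] With probability at least $1-C\e^{-cN}$, the matrix $\Psi_{\omega(y)}$ has an eigenvalue of modulus greater than $K$.
\item[(iii)] Nevertheless $[\Psi y]\le[y]/K$ for every $y$, and the synchronous orbit of the Heaviside network is exponentially stable.
\item[(iv)] For $0\le\epsilon\le\epsilon_0$, every $y\in\Sigma$ with $|y|\le\rho$ satisfies $\limsup_{n\to\infty}|R_\epsilon^ny|\le C\epsilon$.
\end{enumerate}
\end{theorem}

Every exponential ring with a single spatial scale occurs here for some $s$. By \eqref{lyap}, all perturbations with sizes between a large multiple of $\epsilon$ and $\rho$ shrink, despite the multiplier in (i). The radius of validity in \eqref{valid} is therefore of optimal order. The example also shows that stability under regularisation, as in \cite{DEP}, fails when several hyperplanes are crossed together, even if every crossing is transversal.

\subsection{Example: a stable state with a vanishing local basin}\label{sec:basin}

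For the opposite effect we use a slow departure from the inhibitory threshold. Fix $\Lambda\ge3$, let $\kappa$ be small, and put $\alpha=\Lambda/\kappa$. In \eqref{family} take $q_1=q_3=1/(\alpha-1)$ and $q_2=q_4=\kappa/(1+\kappa)$. Then
\[
\alpha_1=\alpha_3=\alpha,\qquad\alpha_2=\alpha_4=\kappa,\qquad\lambda=\Lambda^2,\qquad\chi=\frac{(\alpha+1)(1+\kappa)}{(\alpha-1)(1-\kappa)} .
\]
Write $f=\alpha^{\nu^u-1}\le1$ and $g=\kappa^{\nu^v-1}\ge1$. Then $\Gamma=\Xi^2$, where $\Xi=\Lambda^{-1}\mathsf V(\kappa g)\mathsf U(\alpha f)$. We have
\[
\Lambda\Tr\Xi=\alpha f+\kappa g-\chi(\alpha f-1)(1-\kappa g),
\]
which equals $-1-\Lambda$ at $f=g=1$. Expanding about that point, and using $\chi(1-\kappa)-1=(2+\Lambda+\kappa)/(\alpha-1)$, we obtain
\begin{equation}\label{trace}
\Tr\Xi=-1-\frac1\Lambda+(g-1)\big(f+O(\kappa)\big)+(1-f)\Big(1+\frac2\Lambda+O(\kappa)\Big),\qquad\det\Xi=\frac{fg}\Lambda ,
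\end{equation}
where the error terms depend only on $\Lambda$.

Now let $\Lambda=3$ and $K\ge2$. For small $\kappa$ we can choose an exponential ring with
\begin{equation}\label{window}
\e^{-1/\sigma_u}=\kappa,\qquad \e^{-1/\sigma_v}=r,\qquad 1458K^2\kappa\le r\le\frac1{6\log(1/\kappa)} .
\end{equation}
The normalising sum of $P^v$ is at most $(1+r)/(1-r)$. Hence $1-P^v_{ii}\le2r$ and $1-\nu^v_p\le4r$, and the same bounds hold for $P^u$ with $\kappa$ in place of $r$. For every $N$ and every $p\ne0$ it follows that $1/2\le f<1$ and $1<g\le\e^{2/3}<2$. By \eqref{trace} we have $0<\det\Xi<1$ and $\Tr\Xi<1$, and also
\[
1+\Tr\Xi+\det\Xi=(g-1)\big(\tfrac43f+O(\kappa)\big)+(1-f)\big(\tfrac43+O(\kappa)\big)>0 .
\]
Thus $|\Tr\Xi|<1+\det\Xi<2$, and both eigenvalues of $\Gamma_p$ lie inside the unit circle.

We next evaluate \eqref{det} for an arbitrary order. At an odd switch each factor is at least $(1-2\kappa)/(q_1+2\kappa)\ge1/(3\kappa)$. At an even switch $c_i\le1-q_2$, and
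\[
c_i+wP_{ii}=q_2+w^{vv}\sum_{j\succ i}P_{ij}.
\]
Each factor is therefore at least $\kappa$. It is at least $r/2$ if one of the nearest neighbours of $i$ crosses after $i$. No two nodes without such a neighbour are adjacent, so at least half of the nodes have one. Hence
\begin{equation}\label{volume}
\det\Psi_\omega\ge9^{-2N}(3\kappa)^{-2N}(\kappa r/2)^N=\Big(\frac r{1458\kappa}\Big)^N\ge K^{2N}.
\end{equation}

To carry this over to the return maps, note that the rows of $T_\omega$ are diagonally dominant. The margin is $q_1$ at odd switches and at least $1-q_2-4r\ge1/2$ at even ones. So $\ell$, and with it the constants of Lemma~\ref{lem:return}, can be taken independent of $N$.

The domain of $R_0$ splits into finitely many measurable pieces according to the crossing orders. On each piece $R_0$ agrees with the smooth map obtained by imposing those orders. Each crossing multiplies the Jacobian determinant of the flow by the ratio of the speeds after and before it. Since $A=-I$ and the crossing coordinate vanishes, this ratio is exactly the corresponding factor in \eqref{det}. The return time is $\Delta+O(|y|)$, and the speeds through $\Sigma$ at departure and return have ratio $1+O(|y|)$. Therefore $\det DR_0=\e^{O(N|y|)}\det\Psi_\omega$.

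Let $B_\rho=\{y\in\Sigma:|y|\le\rho\}$. We choose $\rho\le\rho_0/2$, independent of $N$, so that $\det DR_0\ge K^N$ on $B_{2\rho}$. Since $R_0$ is injective, the set $D_m$ of points with $R_0^ny\in B_{2\rho}$ for $0\le n\le m$ satisfies
\[
\operatorname{vol}D_m\le K^{-mN}\operatorname{vol}B_{2\rho}\le(4K^{-m})^N\operatorname{vol}B_\rho .
\]
Consider the set of perturbations that never leave the neighbourhood,
\[
E_\epsilon=\{y:R_\epsilon^ny\in B_\rho\text{ for all }n\ge0\}.
\]
As $E_0\subset D_m$ for all $m$, the set $E_0$ has zero volume. For $y\in E_\epsilon$, Lemma~\ref{lem:return} gives $|R_0^ny-R_\epsilon^ny|\le C\epsilon L^n$ by induction, for as long as this bound is at most $\rho$. Hence $E_\epsilon\subset D_m$ with $m=\lfloor\log(\rho/(C\epsilon))/\log L\rfloor$. This gives the upper bound below, with $c=\log K/\log L$. The lower bound comes from the ball in Lemma~\ref{lem:gain}.

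\begin{theorem}\label{thm:basin}
For every $K\ge2$ there are a node with $\tau=1$ and a stable crossing cycle, scales $0<\sigma_u<\sigma_v$, and constants $\rho,\epsilon_0,c,C>0$, such that the following hold on the exponential ring of every size $N\ge2$.
\begin{enumerate}
\item[(i)] For all sufficiently small $\epsilon>0$, depending on $N$, the non-trivial Floquet multipliers of synchrony have modulus at most $1-c_N$, where $c_N>0$ is independent of $\epsilon$.
\item[(ii)] For every choice of orders, $\det\Psi_\omega\ge K^{2N}$. In particular $\Psi_\omega$ has an eigenvalue of modulus at least $K$.
\item[(iii)] In the Heaviside network almost every point of $B_\rho$ eventually leaves $B_\rho$.
\item[(iv)] For $0<\epsilon\le\epsilon_0$ we have $\operatorname{vol}E_\epsilon/\operatorname{vol}B_\rho\le(C\epsilon)^{cN}$. For all sufficiently small $\epsilon$, depending on $N$, this ratio is at least $c_N\epsilon^{2N-1}$.
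\end{enumerate}
\end{theorem}

The range \eqref{window} is exponentially wide. The Floquet calculation reports stability for couplings up to order $1/\log(1/\kappa)$, whereas the basin has already collapsed at couplings of order $\kappa$. Parts (i) and (ii) also show that Theorem~\ref{thm:cluster} is false without the assumption of dense coupling.

\subsection{Example: an instability that sampling misses}

In the last example sampling does detect the instability. We now hide it in a dense ring. Take the node of \S\ref{sec:basin} with $\Lambda=6K$. First consider two nodes, with $P^u=I$ and $P^v_{12}=\gamma$, so that the transverse eigenvalue of $P^v$ is $1-2\gamma$. Choose
\[
\gamma=\frac{\log(2+1/\Lambda)}{2\log(1/\kappa)} .
\]
Then $f=1$ and $g=2+1/\Lambda$ in \eqref{trace}, and $\Tr\Xi=O(\kappa)$. For small $\kappa$ the eigenvalues of $\Xi$ are complex conjugate, so those of $\Gamma=\Xi^2$ have modulus $g/\Lambda<1/(2K)$.

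On the other hand, \eqref{det} gives $\det\Psi_\omega\ge\Lambda^{-8}\alpha^4(\kappa w^{vv}\gamma)^2$ for all orders. This tends to infinity as $\kappa\to0$, and we fix $\kappa$ so that it exceeds $K^4$. The volume argument above shows that the two-node Heaviside network is unstable. To find a growth rate, note that for two nodes \eqref{T} gives $x_1-x_2=-(\xi_1-\xi_2)/(a+wP_{12})$ in either order. So $\Psi$ acts on $y_1-y_2$ by a single $2\times2$ matrix. Its determinant is $\mu^{-1}\det\Psi_\omega$, and its spectral radius therefore exceeds $K$.

For even $N$ define
\[
P(\nu)_{ij}=\frac1N\Big(\delta_{ij}+1-\frac1N+(-1)^{i-j}\Big(\nu-\frac1N\Big)\Big),\qquad P^u=P(1),\quad P^v=P(1-2\gamma).
\]
This is a $3$-dense ring. The matrix $P(\nu)$ has eigenvalue $1$ at $p=0$, eigenvalue $\nu$ at $p=N/2$, and eigenvalue $1/N$ otherwise. States that depend only on the parity of $i$ form an invariant subspace, on which the dynamics is that of the two-node network. Moreover $\Gamma(1/N,1/N)\to\Lambda^{-2}I$, and $\mu=\Lambda^{-2}$. For large $N$, all non-trivial eigenvalues of the $\Gamma_p$ thus have modulus below $1/(2K)$. Applying Lemma~\ref{lem:gain}, and Theorem~\ref{thm:cluster} with $\eta=1/(2K)$, gives our last result.

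\begin{theorem}\label{thm:miss}
Let $K\ge2$ and fix the law of a random perturbation. There are a node with $\tau=1$ and a stable crossing cycle, constants $c,C>0$, and for every large even $N$ a $3$-dense ring, with the following properties.
\begin{enumerate}
\item[(i)] For all small $\epsilon>0$ the non-trivial Floquet multipliers of synchrony have modulus below $1/K$.
\item[(ii)] With probability at least $1-C\e^{-cN}$, so do the non-trivial eigenvalues of $\Psi_{\omega(y)}$.
\item[(iii)] Synchrony is unstable in the Heaviside network, and $K^{-n}[\Psi^ny]\to\infty$ for some $y$.
\end{enumerate}
\end{theorem}

In particular, the expected number of independent samples needed to see an eigenvalue outside the unit disc is at least $C^{-1}\e^{cN}$.

\section{Conclusion}\label{sec:conclusion}

We have shown that on large dense rings the sampled Heaviside spectrum converges to the high gain Floquet spectrum, as the numerical observations of \cite{CLST} suggested. The agreement is produced by the random perturbation itself, which scatters the crossing times and so imitates a sigmoid. It is not evidence about stability. The common spectrum can be arbitrarily unstable when the Heaviside network is strongly stable, and the reverse can also happen. Hence no bound that is independent of the node controls either growth rate in terms of the other. The reduction to $2\times2$ matrices describes perturbations up to order $\epsilon$, and in general no further. In Theorems~\ref{thm:alarm} and~\ref{thm:basin} it is the nonlinear Heaviside propagator that predicts what a steep continuous network does on a neighbourhood of fixed size.

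Our examples have $\tau=1$ and use slow, though transversal, threshold crossings. We make no claim about the particular five-node rings with $\tau=0.6$ that were simulated in \cite{CLST}. Theorem~\ref{thm:basin} is local, and does not exclude a trajectory that leaves the neighbourhood and later synchronises. It also uses two spatial scales, and it would be interesting to know whether the same collapse of the basin can occur with one.

\end{document}
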